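# How Frequent Can a Tree Pattern Be?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Labeled ordered trees are a standard model of Web pages and XML documents. Asai et al. [1] introduced the algorithm FREQT, which lists the tree patterns that are frequent in one large data tree. They define the frequency of a pattern as the fraction of data nodes at which a copy of the pattern is rooted, so that it always lies in $[0,1]$. A given pattern, however, can usually reach only part of this interval. Its copies take up room, and it can be frequent only if they overlap heavily.

In this paper, we study the *peak frequency* $\sigma^*(T)$ of a pattern $T$, the supremum of its frequency over all data trees. We also study the *realization problem*: given $T$ and a minimum support $\sigma$, is there any data tree in which $T$ is $\sigma$-frequent?

When pattern and data are both strings, the peak frequency is the reciprocal of the shortest period, and is computable in linear time [10]. Thus $1/\sigma^*(T)$ is an analogue of the period for trees. It behaves very differently. For patterns with $k$ nodes and depth $h$, and with $\sigma$ part of the input, we prove the following.

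- The peak frequency is always rational, but its denominator can be as large as $2^{2^{k^{\Omega(1)}}}$. The smallest data tree in which a pattern is $\sigma$-frequent can be equally large, even when $1/\sigma$ is an integer at most $k$.
- The realization problem is EXPTIME-complete, even for unlabeled patterns. Hence no polynomial-time test recognizes exactly the patterns that can be discarded without looking at the data.
- For fixed depth $h$, the problem is solvable in polynomial time with exponent $O(h)$. An exponent $\Omega(h)$ is necessary for large $h$, without any complexity assumption.
- Approximating $\sigma^*(T)$ to additive precision $1/r$, stated as a promise problem, is NP-complete for $r$ in unary and PSPACE-complete for $r$ in binary.

The key to the lower bounds is an exact formula. From $s$ tree automata we construct, in polynomial time, one unlabeled pattern $T$ and an integer $\lambda$ such that
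$$\frac1{\sigma^*(T)}=\lambda-\frac1{(2s+1)\mu},$$
where $\mu$ is the size of the smallest tree accepted by all the automata, and $\mu=\infty$ if there is none. The only way to pack copies of $T$ at fewer than $\lambda$ nodes per copy is to arrange them along a joint run of the automata.

### 1.1 Related Works

Frequent tree mining was developed by Asai et al. [1] and Zaki [16], among others. Kimelfeld and Kolaitis [9] and Komoto, Kurita and Ono [11] studied the complexity of listing maximal or closed frequent trees. In these works the data is part of the input. We have found no earlier study of the peak frequency.

The closest problem in data mining is frequency satisfiability for itemsets, which Calders [3] showed to be NP-complete. There the difficulty comes from simultaneous constraints on many itemsets. Our problem has one pattern and one lower bound.

The closest notion in combinatorics is the inducibility of a tree [2, 4], the largest limiting share of a given tree among all subtrees of its size. Dossou-Olory and Wagner [6] discuss rationality for a variant based on subsets of leaves. These notions count all copies rather than their roots and normalize differently, and our results say nothing about them.

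Once the right grammar is available, our upper bounds use standard arguments: pumping in the style of Parikh [13], and boundedness of tree automata with costs, as studied by Seidl [14]. Our lower bounds start from known results on the intersection of automata [7, 8, 12, 15]. One gadget compares shallow trees by their sorted degree sequences, a standard device also used in [11]. The main new step is the simulation of automata by the self-overlaps of a single tree.

### 1.2 Organization

Section 2 fixes the definitions. Section 3 proves rationality and gives the algorithm. Section 4 proves the formula above and derives the hardness results. Section 5 concludes with open problems.

## 2 Preliminaries

### 2.1 Labeled Ordered Trees and Matchings

All trees are finite and rooted. In a *labeled ordered tree*, each node has a label and the children of each node are ordered. A tree is *unlabeled* if all its labels are equal.

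We write $|T|$ for the number of nodes of $T$, and $\deg(v)$ for the number of children of $v$. The *depth* of a node is the number of nodes on the path from the root to it. Its *height* is the number of nodes on a longest downward path starting at it. The depth of a tree is the largest depth of a node. Throughout, the pattern $T$ has $k$ nodes and depth $h$.

We use the definitions of [1]. A *matching* of $T$ into a data tree $D$ is an injective map of nodes that preserves labels, the parent relation, and the order of siblings. The image of the root is a *root occurrence*. If $T$ has $N$ root occurrences in $D$, then $freq_D(T)=N/|D|$. The pattern is *$\sigma$-frequent* in $D$ if $freq_D(T)\ge\sigma$.

The following observation uses neither labels nor order.

**Lemma 1.** *Let $A$ be a set of nodes of a forest. For each $x\in A$, let $\varphi_x$ be an injective, parent-preserving map of $T$ into the forest that sends the root to $x$. For every node $y$ and every $d$, at most one pair $(x,u)$ has $\varphi_x(u)=y$ with $u$ of depth $d$. Moreover, each edge is used by fewer than $h$ of the maps, and the maps together use fewer than $k$ edges from any one node to its children.*

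**Proof.** The node $x$ must be the ancestor $d-1$ edges above $y$, and $\varphi_x$ is injective. Applying this to the lower end of an edge gives the second claim. Finally, a used edge from $y$ to a child is the image of an edge of $T$, and that edge of $T$ determines $x$. □

### 2.2 Problem Statement

The *peak frequency* of $T$ is $\sigma^*(T)=\sup_D freq_D(T)$.

> **Frequent Pattern Realization Problem**
> Given a labeled ordered tree $T$ and a rational number $0<\sigma\le1$ in binary, decide whether $T$ is $\sigma$-frequent in some data tree.

For example, let $T$ be the path labeled $\mathtt{A},\mathtt{A},\mathtt{B}$ from the root down. Among strings its peak frequency is $1/3$. Now take a path of $J$ nodes labeled $\mathtt A$, and give each a leaf labeled $\mathtt B$. Here the frequency is $(J-1)/(2J)$. By Lemma 1, any data tree with $N$ root occurrences has at least $N$ nodes of each label. Hence $\sigma^*(T)=1/2$.

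## 3 Algorithms

In this section, we describe all data trees, together with their root occurrences, by a grammar. The peak frequency is then read off from the loops of the grammar.

### 3.1 A Grammar for Overlapping Occurrences

We may assume that data trees use only labels of $T$, since changing the other labels destroys no occurrence. A *marked forest* is a possibly empty sequence of data trees in which some of the root occurrences of $T$ are marked.

**States.** A *state* is a set $S$ of non-root nodes of $T$ with at most one node of each depth. If $T$ has $k_d$ nodes of depth $d$, the number of states is
$$\prod_{d=2}^h(1+k_d)\le\min\{2^k,k^h\}.$$
A forest *serves* a node $u$ if the subtrees of $T$ rooted at $u$ and at its younger siblings can be matched, root to root and in order, into distinct trees of the forest. It serves $S$ if it serves every $u\in S$.

**Rules.** The nonterminals are the states. There is a rule $\emptyset\to\varepsilon$, which produces the empty forest.

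For the other rules, choose a state $S$, a subset $U\subseteq S$, a bit $e$, and a label $\ell$. Let $U'$ be $U$ together with the root of $T$ if $e=1$, and let $U'=U$ if $e=0$. If all nodes of $U'$ have label $\ell$, we include the rule
$$S\to(\ell,e)[S^{\downarrow}]\;S^{\rightarrow}.$$
Here $S^\downarrow$ consists of the first children of the nodes of $U'$, and $S^\rightarrow$ consists of $S\setminus U$ and the next siblings of the nodes of $U$, whenever these exist. Both sets are states.

The rule creates the root of the first tree of a forest. This node has label $\ell$, and is marked if and only if $e=1$. The subtrees of its children are derived from $S^\downarrow$, and the remaining trees from $S^\rightarrow$.

**Lemma 2.** *A state $S$ derives exactly the marked forests that serve $S$.*

**Proof.** We use induction on the size of the forest. The empty forest serves only $\emptyset$. Let $y$ be the first root of a nonempty forest. The forest serves $u$ exactly when one of the following holds.

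1. The remaining trees serve $u$.
2. The labels of $u$ and $y$ agree, the forest below $y$ serves the first child of $u$, and the remaining trees serve the next sibling of $u$. A condition on a missing node is void.

The set $U$ records the nodes for which the second alternative is used. Likewise, $y$ is a root occurrence exactly when it has the label of the root of $T$ and the forest below it serves the first child of that root. These are the conditions expressed by the rules. □

Add a start symbol $X_0$ with the same rules as $\emptyset$, except for the $\varepsilon$-rule. Delete all nonterminals that occur in no complete derivation from $X_0$. Call the result $G_T$, and let $n$ be its number of nonterminals. The grammar has size polynomial in $\min\{2^k,k^h\}$, and $X_0$ derives exactly the nonempty marked forests.

The proportion of marked nodes in a forest is at most the frequency of $T$ in one of its trees. Hence $T$ is $\sigma$-frequent in some data tree if and only if some derivation from $X_0$ has a proportion of marked nodes at least $\sigma$.

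### 3.2 Rationality

We view derivations as binary trees of rule applications. A *loop* is the part of a derivation between a node and a proper descendant with the same nonterminal. A loop creates at least one data node, and it can be deleted or repeated. Every loop occurs in some derivation from $X_0$, because no nonterminal is useless.

**Lemma 3.** *The peak frequency $\sigma^*(T)$ is a rational number with denominator less than $2^{n+1}$.*

**Proof.** Call a derivation or a loop *small* if it creates fewer than $2^{n+1}$ data nodes. Let $\beta$ be the largest proportion of marked nodes in a small loop or a small derivation from $X_0$. Since loops can be repeated, $\sigma^*(T)\ge\beta$.

A derivation of height greater than $n$ has a subderivation of height exactly $n+1$. A longest path in that subderivation repeats a nonterminal, and so yields a small loop. Deleting such loops one at a time splits any derivation from $X_0$ into small loops and one small derivation from $X_0$. Therefore $\sigma^*(T)\le\beta$. □

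### 3.3 Analysis of the Algorithm

Figure 1 shows the algorithm for the realization problem.

> **Algorithm** Realize$(T,\sigma)$
>
> 1. Construct $G_T$. Set $W_0(X):=-\infty$ for every nonterminal $X$.
> 2. For $t=1,\dots,n+1$ and every $X$, let $W_t(X)$ be the largest value of a rule for $X$. The $\varepsilon$-rule has value $0$. Any other rule has value $e-\sigma+W_{t-1}(S^\downarrow)+W_{t-1}(S^\rightarrow)$.
> 3. Answer *yes* if $W_{n+1}\ne W_n$ or $W_n(X_0)\ge0$. Otherwise answer *no*.

**Figure 1.** *Deciding whether $T$ can be $\sigma$-frequent.*

**Theorem 4.** *The algorithm* Realize *solves the realization problem in time polynomial in $\min\{2^k,k^h\}$ and the length of $\sigma$. The fraction $\sigma^*(T)$ can be computed in time polynomial in $\min\{2^k,k^h\}$.*

**Proof.** Give each data node the weight $-\sigma$ and each mark the weight $1$. We must decide whether some derivation from $X_0$ has nonnegative weight. By induction, $W_t(X)$ is the largest weight of a derivation from $X$ of height at most $t$.

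If $W_{n+1}=W_n$, the iteration has reached a fixed point. Then $W_n(X_0)$ is the largest weight of any derivation from $X_0$, and the answer is correct.

Otherwise $W_{n+1}(X)>W_n(X)$ for some $X$. Among the derivations from $X$ of height at most $n+1$ and weight greater than $W_n(X)$, take one with the fewest nodes. Its height is $n+1$, so it contains a loop. By minimality, deleting the loop leaves weight at most $W_n(X)$. Thus the loop has positive weight, and repeating it gives a derivation from $X_0$ of positive weight.

All the weights have $O(n)$ more bits than $\sigma$, up to a constant factor. This gives the time bound.

The answer is *yes* for $\sigma<\sigma^*(T)$ and *no* for $\sigma>\sigma^*(T)$. So $O(n)$ bisection steps locate $\sigma^*(T)$ in an interval shorter than $2^{-2n-2}$. Such an interval contains only one fraction with denominator less than $2^{n+1}$, and continued fractions recover it. □

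### 3.4 Small Data Trees Near the Peak

Large data trees are needed only very close to the peak frequency.

**Lemma 5.** *For every integer $z\ge1$, some data tree with at most $kz$ nodes gives $T$ a frequency of at least $\sigma^*(T)-h/z$.*

**Proof.** Take any data tree $D$, fix one matching for each root occurrence, and delete all unused edges. By Lemma 1, every node now has fewer than $k$ children.

While some non-root node has a subtree with at least $z$ nodes, cut the edge above a lowest such node. There are at most $|D|/z$ cuts, and every resulting tree has at most $1+(k-1)(z-1)\le kz$ nodes. Each cut destroys fewer than $h$ of the fixed matchings. Hence one of the resulting trees has frequency at least $freq_D(T)-h/z$.

There are finitely many trees with at most $kz$ nodes, so we may take the supremum over $D$. □

## 4 Hardness Results

In this section, we encode tree automata in a single unlabeled pattern. We first express joint runs of the automata by a score on forests. We then realize that score by the overlaps of a colored tree, and finally remove the colors.

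A *tree automaton* reads full binary trees labeled by letters. It has an initial state, *leaf transitions* $(p,f)$, and *binary transitions* $(p,f,p_0,p_1)$. We call $p$ the *source*, $f$ the *letter*, and $p_j$ the *$j$-th target*. A *run* assigns to each node a transition with the node's letter, which is a leaf transition exactly at the leaves. The source at the root is the initial state, and the source at the $j$-th child of a node is the $j$-th target at that node. A tree is *accepted* if it has a run.

Fix $s\ge1$ automata with disjoint transition sets $\Delta_1,\dots,\Delta_s$. Let $\mu$ be the size of a smallest tree accepted by all of them, and put
$$\nu=(2s+1)\mu.$$
If there is no such tree, then $\mu=\nu=\infty$ and $1/\nu=0$.

Two transitions are *compatible* if they have the same letter and are both leaf or both binary transitions. A *joint run* is a full binary tree whose nodes carry tuples $(\delta_1,\dots,\delta_s)$ of compatible transitions, such that the $i$-th components form a run of the $i$-th automaton. Thus $\mu$ is the least size of a joint run.

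### 4.1 Scoring Typed Forests

The set $\Gamma$ of *types* consists of:

- the *start* $\triangleright$;
- two *markers* $M_0$ and $M_1$;
- the *cells* $[\delta,j]$, for $\delta\in\Delta_i$, $1\le i\le s$ and $j\in\{0,1\}$. Such a cell has *position* $2i-1+j$.

Every type except $\triangleright$ is *ordinary*. A *typed forest* is a forest whose nodes carry types.

**Demands.** Each type makes a *demand* on the types found at certain distances below it.

- **(D1)** For each $i$, the start demands at distance $2i-1$ a cell $[\delta,0]$, where $\delta\in\Delta_i$ has the initial state as its source.
- **(D2)** A marker demands an ordinary type at distance $1$.
- **(D3)** A cell $[\delta,0]$ demands $[\delta,1]$ at distance $1$. A cell $[\delta,1]$ with $\delta\in\Delta_i$ and $i<s$ demands at distance $1$ a cell $[\delta',0]$, where $\delta'\in\Delta_{i+1}$ is compatible with $\delta$.
- **(D4)** If $\delta\in\Delta_i$ is binary, the cell $[\delta,j]$ at position $p$ makes two further demands. At distance $2s+1-p$ it demands $M_j$. At distance $2s+1-j$ it demands a cell $[\delta',0]$, where the source of $\delta'\in\Delta_i$ is the $j$-th target of $\delta$.

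Let $len(b)\le2s+1$ be the largest distance in the demand of $b$, or $0$ if the demand is empty. For $1\le d\le len(b)$, a type is *allowed* by $b$ at distance $d$ if it is ordinary and meets the condition for that distance, if there is one.

A node of type $b$ is *satisfied* if some downward path from it has an allowed type at every distance $1,\dots,len(b)$. We call such a path a *witness*.

**Scores.** A cell $[\delta,1]$ with $\delta\in\Delta_s$ a leaf transition is *terminal*. These are the only types with an empty demand. A cell $[\delta,0]$ with $\delta\in\Delta_s$ binary is *splitting*.

The *gain* $g(b)$ is $3$ for the start, $2$ for a splitting cell, $-2$ for a terminal cell, and $0$ otherwise. The *score* of a typed forest is the sum of the gains of its nodes, minus $7$ for each unsatisfied node.

**Encoding a joint run.** Replace each node of a joint run, carrying $(\delta_1,\dots,\delta_s)$, by a path of $2s+1$ nodes. The first node of the path has type $\triangleright$ for the root and $M_j$ for a $j$-th child. It is followed by the *row*
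$$[\delta_1,0],[\delta_1,1],\dots,[\delta_s,0],[\delta_s,1].$$
Attach the paths of the children below the last cell of the row.

All nodes of this encoding are satisfied. A full binary tree has one more leaf than it has inner nodes, so the score is $3-2=1$. The next lemma shows that there is no other way to earn a positive score.

**Lemma 6.** *Every typed forest $Z$ has $score(Z)\le|Z|/\nu$.*

**Proof.** Cut the edge above every start node. No witness uses such an edge, so the score is the sum of the scores of the resulting trees. It suffices to show that each such tree $B$ has score at most $1$, and that $|B|\ge\nu$ if its score is positive.

Call a node with at least two children a *fork*. Suppose that $B$ has $a$ splitting nodes, $t$ terminal nodes, $f$ unsatisfied nodes, $w$ forks and $l$ leaves. Every leaf is terminal or unsatisfied, so
$$w+1\le l\le t+f.$$

For each satisfied splitting node $[\delta,0]$, choose a witness. Its next two nodes have types $[\delta,1]$ and $M_0$. The node of type $[\delta,1]$ either is unsatisfied, or also has a child $M_1$ and is a fork. Different splitting nodes give different nodes in this way, so $a\le w+2f$.

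Hence $a-t\le3f-1$. Only the root of $B$ can be a start, and therefore
$$score(B)\le3+2(3f-1)-7f=1-f.$$

Suppose that the score is positive. Then $f=0$, the root is a start, and $a=t-1$. All the inequalities $a\le w\le l-1\le t-1$ are thus equalities. Consequently every fork is a cell $[\delta,1]$ with $\delta\in\Delta_s$ binary, and it has exactly two children, of types $M_0$ and $M_1$.

By (D3), every cell at position $1$ now begins a row of compatible transitions, with no fork before the last cell. By (D1), the root is followed by a row whose sources are the initial states.

Consider a row of binary transitions. By (D4) for its last two cells, the last cell has the children $M_0$ and $M_1$. Markers are not forks, so (D4) for $[\delta_1,j]$ shows that $M_j$ is followed by a unique row. The witness of $[\delta_i,j]$ has to enter that row. Hence the $i$-th transition of that row has the $j$-th target of $\delta_i$ as its source.

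Since $B$ is finite, this process ends in rows of leaf transitions. So $B$ contains the encoding of a joint run, and $|B|\ge\nu$. □

### 4.2 A Colored Spider

Put $q=|\Gamma|$, $m=2s+3$ and $R=7m$. For $a,b\in\Gamma$ and $2\le d\le m$, define the *payment*
$$
pay(b,d,a)=\begin{cases}
7 & \text{if } d\le len(b)+1 \text{ and } b \text{ allows } a \text{ at distance } d-1,\\
R+g(b)-7\,len(b) & \text{if } d=len(b)+2,\\
0&\text{otherwise.}
\end{cases}
$$
Since $len(b)\le m-2$, the second value lies between $12$ and $R+3$.

The *spider* $K$ has a root $\rho$ and, for each $a\in\Gamma$, a path $(a,1),\dots,(a,m)$ hanging from $\rho$. These paths are ordered by a fixed order of $\Gamma$. Each node $u$ receives a set $\Lambda(u)$ of *colors*, as follows.

- The sets $\Lambda(b,d)$ with $d\ge2$ are pairwise disjoint and have $R+3$ elements each.
- The set $\Lambda(a,1)$ consists of exactly $pay(b,d,a)$ elements of $\Lambda(b,d)$, for every $b$ and every $d\ge2$.
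- The set $\Lambda(\rho)$ is empty.

Number the colors $1,\dots,L$, and put $C=\sum_{u\in K}|\Lambda(u)|$.

**Layouts.** A *layout* is a forest $F$ with $N\ge1$ *marked* nodes and, for each marked node $x$, an injective parent-preserving map $\varphi_x:K\to F$ with $\varphi_x(\rho)=x$. Every node and edge of $F$ must be used by some map. The maps need not preserve order.

For $y\in F$, let $\Lambda(y)$ be the union of the sets $\Lambda(u)$ over all $u$ that some map sends to $y$. The node $y$ has *type* $a$ if $y=\varphi_x(a,1)$ for some $x$. By Lemma 1, a node has at most one type, so there are exactly $qN$ typed nodes. The parent of a typed node is marked.

Let $Y$ be the set of untyped nodes of height at least $m$. Marked nodes have height greater than $m$, so every untyped marked node lies in $Y$. In particular, every root of $F$ lies in $Y$.

**Lemma 7.** *Every layout satisfies $|F|\ge(1+(q-1)m)N+|Y|$.*

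**Proof.** Typed nodes have height at least $m$. So exactly $qN+|Y|$ nodes have height at least $m$.

Let $U$ be the set of nodes of height greater than $m$. Every unmarked node of $U$ has a child of height at least $m$, and this child is untyped. Hence $|U|\le N+|Y|$.

The subtrees rooted at the nodes of height exactly $m$ are disjoint, avoid $U$, and have at least $m$ nodes each. Therefore
$$|F|\ge|U|+m(qN+|Y|-|U|)\ge m(qN+|Y|)-(m-1)(N+|Y|),$$
which is the claimed bound. □

**Income.** For a marked node $x$ and a type $b$, the *leg* $(x,b)$ is the path $y_1,\dots,y_m$ with $y_d=\varphi_x(b,d)$. Its *income* is
$$\sum_{d=2}^m pay(b,d,type(y_d)),$$
where untyped nodes contribute $0$. Let $I$ be the total income of all legs.

Consider the nodes of $K$ that are sent to a fixed node $y$. By Lemma 1, each is sent there by only one map, and at most one of them has the form $(a,1)$. That happens exactly when $y$ has type $a$. The other color sets are pairwise disjoint, and $\Lambda(a,1)$ meets $\Lambda(b,d)$ in $pay(b,d,a)$ colors. Summing over $y$ gives
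$$\sum_{y\in F}|\Lambda(y)|=CN-I.\tag{1}$$

**Lemma 8.** *Every layout satisfies $I\le RN+N/\nu+m(R+3)|Y|$.*

**Proof.** Let $Z$ be the typed forest induced by the nodes that are both marked and typed. Its nodes correspond bijectively to the legs whose first node is marked.

Consider such a leg, with first node $y_1$ of type $b$. Its income is at most $R+g(b)$. If the income exceeds $R+g(b)-7$, the leg receives a nonzero payment at each $d=2,\dots,len(b)+2$. All these nodes $y_d$ are then typed, so $y_1,\dots,y_{len(b)+1}$ are marked. They lie in $Z$ and form a witness for $y_1$.

Hence these legs earn at most $R|Z|+score(Z)$ in total. By Lemma 6, this is at most $RN+N/\nu$.

Now consider a leg with positive income whose first node is unmarked. Some $y_d$ with $d\ge2$ is typed, so the leg contains a marked node. Its first marked node has an unmarked parent, and thus lies in $Y$. By Lemma 1, a node lies on at most $m$ legs. So there are at most $m|Y|$ such legs, and each earns at most $R+3$. □

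**Lemma 9.** *Let $Z$ be a typed tree in which siblings have distinct types, and let $N=|Z|+1$. There is a layout with $N$ marked nodes, in which $F$ is an ordered tree and all maps preserve order, such that*
$$|F|=(1+(q-1)m)N+m\qquad\text{and}\qquad I\ge\sum_{y\in Z\text{ satisfied}}\bigl(R+g(type(y))\bigr).$$

**Proof.** Put a new root above $Z$ and mark all $N$ nodes. Whenever a marked node has no child of some type $a$, attach a path of $m$ unmarked nodes and give its top node the type $a$. Order the children of each marked node by type. We have attached $qN-(N-1)$ paths, which gives the formula for $|F|$.

Let the leg $(x,b)$ begin at the child of $x$ of type $b$. If that child is a satisfied node of $Z$, follow a witness first. In every case, continue downward until the leg has $m$ nodes. This is possible because every leaf of $F$ ends an attached path of $m$ nodes. The resulting maps preserve order and use all of $F$.

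A witness ends at a marked node, so the next node of the leg is typed. Thus a leg that follows a witness earns exactly $R+g(b)$. All other incomes are nonnegative. □

### 4.3 Removing the Colors

Put
$$\kappa=L+|K|,\qquad H=2L+\kappa|K|+m(R+3),\qquad c=1+L+\sum_{j=1}^L(H+j).$$

We obtain the unlabeled pattern $T$ from $K$ as follows. Every node $u$ of $K$ receives $L$ new children, called its *pockets*, to the left of its old children. The $j$-th pocket receives $H+j+1$ leaf children if $j\in\Lambda(u)$, and $H+j$ leaf children otherwise. The pattern has $c|K|+C$ nodes and depth $m+3=2s+6$.

The *cost* of a layout is
$$cost(F)=c|F|+\sum_{y\in F}|\Lambda(y)|.$$

**Lemma 10.**

1. *If a layout is an ordered tree with $N$ marked nodes and its maps preserve order, then some data tree with $cost(F)$ nodes has at least $N$ root occurrences of $T$.*
2. *If a data tree $D$ has exactly $N\ge1$ root occurrences of $T$, then some layout with $N$ marked nodes satisfies*
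$$|D|\ge1+cost(F)-(\kappa+1)t,$$
*where $t$ is the number of trees in $F$. This also holds if matchings may ignore the order of siblings.*

**Proof.** For the first part, give each $y\in F$ pockets and leaves according to $\Lambda(y)$, as in the construction of $T$. Every $\varphi_x$ extends to a matching of $T$.

For the second part, fix a matching $\psi_x$ for each root occurrence $x$. The nodes and edges used by their restrictions to $K$ form a layout $F$. Write $d_F(y)$ for the number of children of $y$ in $F$, and $\deg$ for degrees in $D$. By Lemma 1, $d_F(y)<|K|$.

Let $P$ be the set of images of pockets, and let $P(y)$ be the set of children of $y$ in $D$ that lie in $P$. The sets $P(y)$ with $y\in F$ partition $P$, and each has at least $L$ elements. Call $y$ *tight* if $|P(y)|=L$, and *loose* otherwise. Let $\ell$ be the number of loose nodes, and put $c'=c-1-L$.

Suppose that $y$ is tight. Any $\psi_x$ that sends a node $u\in K$ to $y$ maps the pockets of $u$ onto $P(y)$. The degrees of these pockets are nondecreasing in $j$. So the $j$-th smallest degree in $P(y)$ is at least $H+j$, and at least $H+j+1$ if $j\in\Lambda(u)$. This holds for every such $u$. Also, since each $\psi_x$ is injective, no child of $y$ in $F$ lies in $P(y)$. Thus
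$$\sum_{z\in P(y)}\deg(z)\ge c'+|\Lambda(y)|,\qquad \deg(y)\ge L+d_F(y).$$

Suppose that $y$ is loose. Then $P(y)$ contains the images of the $L$ pockets of one node, and a further node of degree at least $H$. Since $|\Lambda(y)|\le L$, we have
$$\sum_{z\in P(y)}\deg(z)\ge c'+|\Lambda(y)|+H-L,\qquad \deg(y)\ge d_F(y).$$

A node of $F\cap P$ is either a root of $F$ or a child in $F$ of a loose node. Hence $|F\cap P|\le t+|K|\ell$. Using $L+d_F(y)\le\kappa$ and $\sum_{y\in F}d_F(y)=|F|-t$, we obtain
$$\sum_{y\in F\setminus P}\deg(y)\ge(L+1)|F|-t-\kappa(t+|K|\ell)-L\ell,$$
$$\sum_{z\in P}\deg(z)\ge c'|F|+\sum_{y\in F}|\Lambda(y)|+(H-L)\ell.$$
The two left sides count disjoint sets of edges of $D$, so their sum is at most $|D|-1$. The two right sides add up to
$$cost(F)-(\kappa+1)t+(H-2L-\kappa|K|)\ell,$$
and the last term is nonnegative. □

### 4.4 Analysis of the Construction

Define
$$\lambda=c\,(1+(q-1)m)+C-R.$$

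**Theorem 11.** *From $s$ tree automata, one can construct in polynomial time an unlabeled pattern $T$ of depth $2s+6$ and an integer $2\le\lambda\le|T|$ with the following properties.*

1. *Every data tree with $N$ root occurrences of $T$ has at least $1+(\lambda-1/\nu)N$ nodes.*
2. *The peak frequency satisfies $1/\sigma^*(T)=\lambda-1/\nu$.*

*In particular, $T$ is $(1/\lambda)$-frequent in some data tree if and only if the automata accept a common tree. Every such data tree has at least $\nu$ nodes.*

**Proof.** We have $L=O(qm^2)$, $H=O(q^2m^3)$ and $|T|=O(q^4m^6)$, so the construction takes polynomial time. The bounds on $\lambda$ follow from $c>R$ and $|T|=c|K|+C$.

The first property is trivial for $N=0$. Otherwise take the layout from Lemma 10(2). Its roots lie in $Y$, so $t\le|Y|$. By (1) and Lemmas 7 and 8,
$$
\begin{aligned}
|D|&\ge1+c|F|+CN-I-(\kappa+1)|Y|\\
&\ge1+(\lambda-1/\nu)N+\bigl(c-m(R+3)-\kappa-1\bigr)|Y|.
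\end{aligned}
$$
The coefficient of $|Y|$ is positive because $c>H$. This proves the first property, and hence $1/\sigma^*(T)\ge\lambda-1/\nu$.

For the reverse inequality, suppose first that $\mu<\infty$. Take $J$ copies of the encoding of a smallest joint run. Make the start of each copy after the first a child of the start of the preceding copy. The resulting typed tree has $J\nu$ nodes, all satisfied, and total gain $J$. Siblings have distinct types.

By Lemma 9, equation (1) and Lemma 10(1), some data tree has at least $N=J\nu+1$ root occurrences and at most
$$\lambda N+cm+R-J$$
nodes. Letting $J\to\infty$ gives $1/\sigma^*(T)\le\lambda-1/\nu$.

If $\mu=\infty$, apply the same steps to a path of $J$ nodes of type $M_0$. All but the last are satisfied. We obtain at least $N=J+1$ root occurrences in at most $\lambda N+cm+2R$ nodes, so $1/\sigma^*(T)\le\lambda$.

Finally, if $\mu<\infty$, then $\sigma^*(T)>1/\lambda$, and $T$ is $(1/\lambda)$-frequent in some data tree. Conversely, if $|D|\le\lambda N$, the first property gives $N/\nu\ge1$. So $\nu$ is finite and $|D|\ge N\ge\nu$. □

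### 4.5 Complexity of the Realization Problem

We use three known facts about deciding whether given automata accept a common input.

- **(F1)** For tree automata, the problem is EXPTIME-complete [7, 8].
- **(F2)** There is a constant $\alpha_0>0$ such that, for every sufficiently large fixed $s$, the problem for $s$ tree automata of total size $n$ cannot be solved in time $O(n^{\alpha_0s})$ [15].
- **(F3)** For deterministic finite automata on words, the problem is PSPACE-complete [12].

Our restriction to full binary trees is harmless, since the usual binary encoding of ranked trees enlarges each automaton only polynomially.

**Theorem 12.** *The following statements hold even for unlabeled patterns and thresholds $\sigma=1/\lambda$, where $\lambda\le k$ is an integer.*

1. *The realization problem is EXPTIME-complete.*
2. *There is a constant $\alpha>0$ such that, for every sufficiently large fixed $h$, the problem for patterns of depth at most $h$ cannot be solved in time $O(k^{\alpha h})$.*
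3. *There are a constant $\gamma>0$ and infinitely many yes-instances in which both the reduced denominator of $\sigma^*(T)$ and the size of every data tree where $T$ is $\sigma$-frequent are at least $2^{2^{k^\gamma}}$.*

**Proof.** The first statement follows from Theorem 4, Theorem 11 and (F1).

For the second, put $s=\lfloor(h-6)/2\rfloor$, so that $h\le3s$ for large $h$. For this fixed $s$, automata of total size $n$ give a pattern with $k=O(n^4)$. The construction takes polynomial time with an exponent independent of $s$. An algorithm with $\alpha=\alpha_0/12$ would therefore contradict (F2) for large $s$.

For the third, let $p_1,\dots,p_s$ be the first $s$ primes, and let $\Pi\ge2^s$ be their product. Let the $i$-th automaton accept the full binary trees over one letter in which every leaf has depth divisible by $p_i$. It needs only $p_i$ states, so $k=s^{O(1)}$.

The smallest common tree is the complete binary tree of depth $\Pi$. Thus $\mu=2^\Pi-1$ and $\nu\ge2^{2^s}$. By Theorem 11,
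$$\sigma^*(T)=\frac{\nu}{\lambda\nu-1},$$
and this fraction is in lowest terms. The bound on the data trees is also part of Theorem 11. □

The same formula determines the cost of approximation. In the *gap problem*, we are given $T$, a rational number $\sigma$ and a positive integer $r$. We must distinguish $\sigma^*(T)\ge\sigma+1/r$ from $\sigma^*(T)\le\sigma$, under the promise that one of the two holds.

**Theorem 13.** *The gap problem is NP-complete if $r$ is given in unary, and PSPACE-complete if $r$ is given in binary. Both hardness statements hold for unlabeled patterns.*

**Proof.** Apply Lemma 5 with $z=2hr$. Under the promise, the first alternative holds exactly when some data tree with at most $kz$ nodes has frequency greater than $\sigma$.

For unary $r$, we guess this tree and its matchings. For binary $r$, we guess its derivation one rule at a time, counting nodes and marks. A rule can be checked without constructing the whole grammar. If the smaller of two subderivations is always expanded first, only $O(\log(kz))$ states are pending at any time. This uses nondeterministic polynomial space, which equals PSPACE.

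For hardness, suppose that we have automata and a number $\mu_0$ such that either $\mu\le\mu_0$ or $\mu=\infty$. Put $\sigma=1/\lambda$ and $r=\lambda^2(2s+1)\mu_0$. By Theorem 11, $\sigma^*(T)=\sigma$ if $\mu=\infty$, and otherwise
$$\sigma^*(T)-\sigma=\frac1{\lambda(\lambda\nu-1)}\ge\frac1r.$$

Encode a word of length $v$ as a full binary tree with $2v+1$ nodes, with the letters along its right spine. A word automaton then becomes a tree automaton that accepts exactly the encodings of its words.

Given a CNF formula with $v$ variables, take for each clause an automaton accepting the $v$-bit words that satisfy it. Here $\mu_0=2v+1$, so $r$ is polynomially bounded. This proves NP-hardness.

For the instances of (F3), a shortest common word is shorter than the product of the numbers of states. So $r$ has polynomially many bits, which proves PSPACE-hardness. □

**Unordered trees.** Suppose that matchings may ignore the order of siblings. Theorem 11 is unchanged, because Lemma 10(2) already allows such matchings.

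The grammar needs only a small change. A state is now a set of non-root nodes in which nodes of equal depth are siblings. A forest serves it if, for each depth, the subtrees at these nodes match root to root into distinct trees. In a rule, $U$ has at most one node of each depth, $S^\downarrow$ consists of all children of the nodes of $U'$, and $S^\rightarrow=S\setminus U$. There are at most $2^k$ states, and the proofs of Section 3 apply with this bound.

Hence rationality and Theorems 12 and 13 also hold for unordered trees. We do not claim the $k^{O(h)}$ upper bound in that setting.

## 5 Conclusion

We asked how frequent a tree pattern can be under the root-occurrence frequency of Asai et al. The peak frequency is always rational and can be computed in exponential time. Deciding whether a pattern can reach a given support is EXPTIME-complete, and for ordered patterns of fixed depth $h$ the best possible exponent is $\Theta(h)$.

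Our hard instances have large degrees, and their thresholds tend to zero as the patterns grow. We leave open the complexity for patterns of bounded degree, and for a fixed minimum support such as $\sigma=1\%$. It would also be interesting to know which rational numbers occur as peak frequencies.
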